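# Exact Quantization Noise and the Communication Cost of Distributed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online convex optimization, $k$ sites observe convex Lipschitz losses on $\mathbb R^d$ for $T$ rounds, and a server must keep its regret on their sum below $\varepsilon T$. The standard protocol sends about $1/\varepsilon^2$ gradients, which is linear in $T$ at the optimal regret. We determine the optimal trade-off against an oblivious adversary up to logarithmic factors: $\tilde\Theta(\min\{1/\varepsilon^2,\sqrt{dk}/\varepsilon\})$ messages are necessary and sufficient. Once $1/\varepsilon^2\ge k\,\mathrm{poly}(d)$, this many *bits* suffice. Over long horizons, regret $\tilde O(\sqrt T)$ therefore costs $\tilde\Theta(\sqrt{dkT})$ bits in total. The protocol uses layered quantizers, whose exactly Gaussian error serves as the perturbation of follow-the-perturbed-leader. We also obtain tight bounds when every site must predict.

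## 1 INTRODUCTION

Many learning systems update a shared model while their data arrive at different machines. Online convex optimization (Zinkevich, 2003) describes this task without statistical assumptions. A learner that sees every loss has regret $O(\sqrt T)$, but showing it every loss is expensive. Approximate summaries are cheaper, yet their error can be correlated with the next loss, and a bound on its size does not rule this out.

Hegazy, Leluc, Li and Dieuleveut (2024) showed that quantizers with random step sizes can give the error of a distributed sum a prescribed law, whatever the inputs. They used this error as the noise required by privacy mechanisms, Langevin dynamics and smoothing. Online learning also requires noise, which suggests two questions: *(i) Can quantization error be the perturbation of an online learner? (ii) How much communication does a given regret require for general convex losses?*

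**Related work.** Kanade, Liu and Radunović (2012) asked for the trade-off between regret and communication in prediction with expert advice. For predictions made at the server, they used label-efficient sampling (Cesa-Bianchi, Lugosi and Stoltz, 2005), which needs about $1/\varepsilon^2$ messages. They also showed that a perturbed leader run on delayed sums needs almost $T$ messages for regret $O(\sqrt T)$. For $n$ experts with losses summed over sites, Jia et al. (2024) use $\tilde O(n/\varepsilon^2+kT)$ bits, and Woodruff and Zhou (2026) use $\tilde O((n+k)/\varepsilon^2)$ bits. In these two works only the server starts a conversation.

For convex losses, $C$ synchronizations on a fixed schedule force regret $\Omega(T/\sqrt C)$ (Wan et al., 2022). Yang, Li and Zhang (2026) find the optimal regret in terms of the quality of a given compressor, with a lower bound built on a particular compressor. Neither lower bound applies to protocols that choose when and what to send. To our knowledge, the unrestricted trade-off was open.

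The closest centralized result is the lazy algorithm of Agarwal, Kale, Singh and Thakurta (2023), which improves on Sherman and Koren (2021). It samples a regularized Gibbs measure and switches $\tilde O(\sqrt d/\varepsilon)$ times, but it sees every loss.

We use the same kind of Gibbs measure, and we borrow three further ideas. Freezing a random grid so that a perturbed value rarely changes appears in Wilson (2000) and in Kalai and Vempala (2005). Independent errors save a factor $\sqrt k$ in distributed counting (Huang, Yi and Zhang, 2012). Kanade et al. (2012) pay for coarse updates with negative regret earned on finely tracked blocks.

**Contributions.** (1) We give a protocol with regret $\varepsilon T$ that uses $\tilde O(\sqrt{dk}/\varepsilon+k\,\mathrm{poly}(d))$ bits. It needs no smoothness, and the second term does not grow polynomially with $T$ or $1/\varepsilon$. (2) We prove a lower bound for arbitrary protocols. It determines the number of messages for all $d$ and $k$, and the number of bits over long horizons. (3) We solve the same problem when every site must predict.

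**Notation.** We write $[n]=\{1,\dots,n\}$, $\lceil x\rfloor=\lfloor x+1/2\rfloor$, and $|\cdot|$ for the Euclidean norm. Set $L=\lceil10\ln(2dkT)\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Proofs are in the appendix.

## 2 BACKGROUND, MOTIVATION

**Distributed prediction.** There are $k\ge2$ sites, each linked to a server. The domain $K\subset\mathbb R^d$ is a convex body that contains $0$ and lies in the unit ball.

**Definition 1.** (Server prediction) An adversary fixes in advance convex functions $f_{t,j}:K\to\mathbb R$ with Lipschitz constants $G_{t,j}$, where $\sum_jG_{t,j}\le1$. Let $f_t=\sum_jf_{t,j}$. In round $t$ the server plays $x_t\in K$, and then site $j$ sees $f_{t,j}$. The parties then communicate in any number of synchronous steps. In each step, either end of a link may send a message or stay silent. Shared randomness and silence are free. The regret is
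$$\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in K}\sum_{t=1}^Tf_t(x).$$

The model includes one active site per round, as in Kanade et al. (2012). It also includes the federated average of $k$ losses that are each $1$-Lipschitz. We subtract constants so that $f_{t,j}(0)=0$.

Let $\mathsf M(\varepsilon)$ be the smallest worst-case expected number of messages among protocols with regret at most $\varepsilon T$. Here a message may have any content. Define $\mathsf B(\varepsilon)$ in the same way for bits. Every message costs at least one bit, so $\mathsf B\ge\mathsf M$.

**Example 1.** (Subsampled gradients) Let $\rho=2/(\varepsilon^2T)\le1$. With probability $\rho G_{t,j}$, site $j$ asks for $x_t$ and returns a subgradient of $f_{t,j}$ divided by $\rho G_{t,j}$. The sum of the replies is an unbiased subgradient of $f_t$ with second moment at most $1+1/\rho$. Online gradient descent then has regret at most $\sqrt{2T/\rho}=\varepsilon T$. Hence $\mathsf M(\varepsilon)\le6/\varepsilon^2$.

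## 3 TRACKING MECHANISMS

### 3.1 Layered Tracker

A *counter* is a sum $z_t=\sum_jz_{t,j}$, where site $j$ knows $z_{t,j}$ and $z_{0,j}=0$. We apply the direct layered quantizer of Hegazy and Li (2022) at each site, as in the individual Gaussian mechanism of Hegazy et al. (2024). We keep its randomness fixed over time and transmit only changes.

**Definition 2.** (Layered tracker) Fix $\sigma>0$. Site $j$ and the server share $S_j\sim\mathcal U(-1/2,1/2)$ and $W_j=2\sigma R_j/\sqrt k$, where $R_j$ has the chi law with three degrees of freedom. All these variables are independent. Put
$$M_{t,j}=\lceil z_{t,j}/W_j+S_j\rfloor,\qquad Y_t=\sum_jW_j(M_{t,j}-S_j).$$
Site $j$ sends one *unit message* for each unit by which $M_{t,j}$ changes, so the server always knows $Y_t$.

**Proposition 1.** (Exact error) Suppose the inputs are independent of the tracker's randomness. At each time, the errors $W_j(M_{t,j}-S_j)-z_{t,j}$ are independent across sites and have law $\mathcal N(0,\sigma^2/k)$. In particular $Y_t\sim\mathcal N(z_t,\sigma^2)$. Writing $\Delta$ for the change in one round,
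$$\mathbb E\,W_j|\Delta M_j|=|\Delta z_j|,\qquad\mathbb E|\Delta M_j|=\sqrt{k/(2\pi)}\;|\Delta z_j|/\sigma.$$

### 3.2 Quantization Error as Perturbation

Against an oblivious adversary, expected loss depends only on the law of each decision. The leader of several quantized counters thus has exactly the expected loss of Gaussian follow-the-perturbed-leader.

**Proposition 2.** (Quantized leader) Run independent trackers on $m\ge2$ fixed counters $z_t(1),\dots,z_t(m)$ for $n$ rounds. Assume $\sum_j|z_{t,j}(i)-z_{t-1,j}(i)|\le w$ for all $t,i$. Let $I_t=\arg\min_iY_{t-1}(i)$. Then
$$\mathbb E\sum_{t=1}^n\big(z_t(I_t)-z_{t-1}(I_t)\big)\le\min_iz_n(i)+\sqrt{2\ln m}\,\Big(\sigma+\frac{nw^2}{\sigma}\Big).$$
In expectation, at most $nm\sqrt k\,w/\sigma$ unit messages are sent, and $I_t$ changes at most $nmw/\sigma$ times.

## 4 POOL MECHANISM

### 4.1 Replacing a Gibbs Measure by a Pool

For $\lambda>0$, set $u=\lambda/(dL)$. Given a cumulative loss $F_t$, define on $K$
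$$U_t(x)=\frac{F_t(x)+\lambda|x|^2/2}{u},\qquad p_t\propto e^{-U_t},\qquad\Phi_t=-u\ln\Big(\frac1{\operatorname{vol}K}\int_Ke^{-U_t}\Big).$$
The free energy $\Phi_t$ exceeds $\min F_t$ by at most about $\lambda$, so it is enough to compete with $\Phi_t$. For $t\ge\tau$,
$$\Phi_t-\Phi_\tau=-u\ln\mathbb E_{p_\tau}e^{-g_t},\qquad g_t=(F_t-F_\tau)/u.\tag{1}$$

We will compete using only $O(L)$ samples from $p_\tau$. For arbitrary losses this would fail, since a region missed by the samples could dominate (1). Convexity prevents this. Convex functions have light lower tails, a phenomenon studied by Paouris and Valettas (2018). We need the following version.

**Proposition 3.** (Gain from spread) Let $p$ be a log-concave probability measure on $K$, and let $g$ be convex and continuous. Let $a\le b$ satisfy $\gamma:=b-a\le1/4$ and
$$p(g<a)\le1/6,\qquad p(g\le b)\ge2/5,\qquad p(g\ge b)\ge2/5.$$
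Then $-\ln\mathbb E_pe^{-g}\ge a+\gamma/12$.

So while the spread $\gamma$ is small, a point with $g\le a$ does at least as well as the free energy. When the spread reaches a constant, we must resample, but we have also gained $\Omega(u)$. After $O(dL)$ such gains we can afford to double $\lambda$. Resampling is therefore needed only $\tilde O(d)$ times.

**Proposition 4.** (Distributed sampling) Suppose $1\le\lambda\le T$ and each site knows its share of $F_\tau$. All parties can agree on a point whose law is within $O(e^{-L})$ of $p_\tau$ in total variation. This takes $k\,\mathrm{poly}(d,L)$ bits, or alternatively $O(k)$ unrestricted messages.

### 4.2 The Mechanism

Time is divided into *epochs*, and epochs into *stages*. The first epoch has $\lambda=\lambda_0=\varepsilon T/4$. In each epoch, $F_t$ counts only the losses of that epoch, and
$$u=\frac\lambda{dL},\qquad m=288L,\qquad w=\frac3{\sqrt d},\qquad\sigma=\frac u{256\sqrt{2L}},\qquad P=\Big\lceil\frac{\sqrt k\,\sigma}w\Big\rceil.$$
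A stage that starts after round $\tau$ proceeds as follows.

**Step 1.** Draw a pool $X_1,\dots,X_m$ by independent runs of Proposition 4. Define the counters
$$z_t(i)=u\big(g_t(X_i)-g_t(X_1)\big),\qquad i\in[m].$$
Each site knows its share of each counter.

**Step 2.** Start $m$ *playing trackers* with parameter $\sigma$ on these counters. In round $t$, play $X_{I_t}$ as in Proposition 2.

**Step 3.** Cut the stage into windows of $P$ rounds. At the start of each window, every site reports its shares to within $u/(256k)$. Start fresh *monitoring trackers* with parameter $\sigma$ on the subsequent changes. Adding these to the reports gives estimates $\hat z_t(i)$.

Let $\hat\gamma_t$ be the $(m/2)$-th smallest of the values $\hat z_t(i)/u$ minus the $(m/8)$-th smallest. At the first round with $\hat\gamma_t\ge1/8$, the server announces that the stage is *complete*, and a new stage begins.

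**Step 4.** After $1536\,dL$ complete stages, start a new epoch with $\lambda$ doubled. If $\lambda\ge T$, play $0$ for all remaining rounds and stop communicating.

The playing trackers never influence pools or stopping times. This independence preserves the exact law in Proposition 1.

### 4.3 Theoretical Analysis

**Theorem 1.** (Complexity) There are absolute constants $C_0,c\ge1$ with the following property. If $d\le T$ and $C_0L/\sqrt T\le\varepsilon\le1$, the pool mechanism has regret at most $\varepsilon T$. In expectation it uses
$$\tilde O\big(\sqrt{dk}/\varepsilon+kd^c\big)\ \text{bits}.$$
With unrestricted messages in Step 1, it uses $\tilde O(\sqrt{dk}/\varepsilon+dk)$ messages.

**Theorem 2.** (Lower bound) Let $K$ be the unit ball and $T^{-1/2}\le\varepsilon\le1/64$. Then
$$\mathsf M(\varepsilon)=\Omega\big(\min\{1/\varepsilon^2,\ \sqrt{dk}/\varepsilon\}\big).$$
This holds even if only one site is active in each round.

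If $dk\le1/\varepsilon^2$, then $d\le T$ and $dk\le\sqrt{dk}/\varepsilon$, so Theorem 1 matches this bound. Otherwise Example 1 matches it.

**Corollary 1.** (Optimal trade-off) On the unit ball, for $C_0L/\sqrt T\le\varepsilon\le1/64$,
$$\mathsf M(\varepsilon)=\tilde\Theta\big(\min\{1/\varepsilon^2,\ \sqrt{dk}/\varepsilon\}\big).$$
If also $1/\varepsilon^2\ge kd^{2c}$, then $\mathsf B(\varepsilon)=\tilde\Theta(\sqrt{dk}/\varepsilon)$.

## 5 PREDICTION AT EVERY SITE

In *joint prediction*, every site plays its own point in each round. Each site must have regret at most $\varepsilon T$ on the global losses $f_t$. This is the usual criterion in decentralized online optimization. Write $\mathsf M^{\rm joint}$ and $\mathsf B^{\rm joint}$ for the optimal costs. All sites know the pool, so the server only has to announce changes of $I_t$.

**Theorem 3.** (Joint prediction) On the unit ball, for $C_0L/\sqrt T\le\varepsilon\le1/64$,
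$$\mathsf M^{\rm joint}(\varepsilon)=\tilde\Theta\big(k\min\{1/\varepsilon^2,\ \sqrt d/\varepsilon\}\big).$$
If also $1/\varepsilon^2\ge d^{2c}$, then $\mathsf B^{\rm joint}(\varepsilon)=\tilde\Theta(k\sqrt d/\varepsilon)$. The upper bounds hold on every $K$. The lower bounds hold even if all $G_{t,j}\le1/k$.

| Scheme | Server prediction | Joint prediction |
|---|---|---|
| Subsampled gradients | $T$ vectors in $\mathbb R^d$ | $kT$ vectors in $\mathbb R^d$ |
| Pool mechanism | $\sqrt{dkT}$ bits | $k\sqrt{dT}$ bits |
| Lower bound | $\sqrt{dkT}$ messages | $k\sqrt{dT}$ messages |

*Table 1: Total communication for regret $\tilde O(\sqrt T)$ over long horizons, up to logarithmic factors.*

**Remark 1.** (Scope) The results concern expected regret against an oblivious adversary, and sites may start conversations. The exponent $c$ comes from a generic sampler and is not optimized. For short horizons, such as $1/\varepsilon^2<kd^{2c}$ in server prediction, we determine the number of messages but not the number of bits.

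## References

- Abernethy, Lee, Sinha, Tewari (2014). Online linear optimization via smoothing. COLT.
- Agarwal, Kale, Singh, Thakurta (2023). Improved differentially private and lazy online convex optimization. arXiv preprint.
- Altschuler, Talwar (2018). Online learning over a finite action set with limited switching. COLT.
- Cesa-Bianchi, Lugosi, Stoltz (2005). Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. Machine Learning.
- Hegazy, Leluc, Li, Dieuleveut (2024). Compression with exact error distribution for federated learning. AISTATS.
- Hegazy, Li (2022). Randomized quantization with exact error distribution. ITW.
- Huang, Yi, Zhang (2012). Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS.
- Jia, Pang, Tran, Woodruff, Zhang, Zheng (2024). Communication bounds for the distributed experts problem. NeurIPS.
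- Kalai, Vempala (2005). Efficient algorithms for online decision problems. JCSS.
- Kanade, Liu, Radunović (2012). Distributed non-stochastic experts. NeurIPS.
- Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- Lovász, Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS.
- Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab.
- Paouris, Valettas (2018). A Gaussian small deviation inequality for convex functions. Ann. Probab.
- Prékopa (1971). Logarithmic concave measures with application to stochastic programming. Acta Sci. Math.
- Sherman, Koren (2021). Lazy OCO: online convex optimization on a switching budget. COLT.
- Wan, Wang, Tu, Zhang (2022). Projection-free distributed online learning with sublinear communication complexity. JMLR.
- Wilson (2000). Layered multishift coupling for use in perfect sampling algorithms. Fields Inst. Commun.
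- Woodruff, Zhou (2026). Better bounds for the distributed experts problem. arXiv:2603.09168.
- Yang, Li, Zhang (2026). Distributed online convex optimization with compressed communication: optimal regret and applications. arXiv:2604.09276.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

# Appendix

Appendix A states the published results that we use. Appendix B proves the results of the main text in order.

## A Additional results on log-concave measures and sampling

**(F1)** (Prékopa, 1971) If $p$ has a log-concave density, then $p(\theta A+(1-\theta)B)\ge p(A)^\theta p(B)^{1-\theta}$ for convex sets $A,B$ and $\theta\in(0,1)$.

**(F2)** (Ledoux, 2001) Let $p\propto e^{-U}$ on a convex body, with $U(x)-\mu|x|^2/2$ convex. If $f$ is $G$-Lipschitz, then $p(|f-\mathbb E_pf|>Gr)\le2e^{-\mu r^2/2}$.

**(F3)** (Massart, 1990) The empirical distribution function of $m$ i.i.d. real variables is uniformly within $\eta$ of the true one, except with probability $2e^{-2m\eta^2}$.

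**(F4)** (Optimization, rounding and sampling; Lovász and Vempala, 2006) Let $h$ be a log-concave function on $\mathbb R^D$ given by an evaluation oracle. Suppose we know $z_0,r,R$ and $H\ge2$ such that $h$ vanishes outside $B(z_0,R)$ and $h\ge e^{-H}\sup h$ on $B(z_0,r)$. Then a randomized algorithm outputs a point within total variation $\delta$ of $h/\int h$, using $\mathrm{poly}(D,\log(R/r),\log H,\log(1/\delta))$ evaluations.

## B Proofs of technical results

### B.1 Proof of Proposition 1

Given $W_j$, subtractive dithering makes the error uniform on $(-W_j/2,W_j/2)$. The error therefore has the law of $(\sigma/\sqrt k)R_jV$, with $V\sim\mathcal U(-1,1)$ independent of $R_j$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $(-1,1)$. Hence $R_jV$ has the law of a coordinate of a standard Gaussian vector in $\mathbb R^3$.

Given $W_j$, the cell boundaries form a uniformly shifted grid with spacing $W_j$. Thus $\mathbb E[|\Delta M_j|\mid W_j]=|\Delta z_j|/W_j$. Both identities follow, using $\mathbb E[1/R_j]=\sqrt{2/\pi}$. ∎

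### B.2 Proof of Proposition 2

The regret calculation follows Abernethy et al. (2014). Let $\Psi(z)=\mathbb E\min_i(z(i)+\sigma Z_i)$, where $Z$ is standard Gaussian, and let $I$ be the minimizing index. By Proposition 1, the law of $I_t$ is $\nabla\Psi(z_{t-1})$.

The Hessian of $\Psi$ has entries $H_{ii'}=\mathbb E[\mathbf 1\{I=i\}Z_{i'}]/\sigma$. Its off-diagonal entries are nonnegative, and its rows sum to zero. Hence
$$\sum_{i,i'}|H_{ii'}|=-2\sum_iH_{ii}=-\frac2\sigma\,\mathbb EZ_I\le\frac{2\sqrt{2\ln m}}\sigma.$$
Taylor's formula gives
$$\langle\nabla\Psi(z_{t-1}),z_t-z_{t-1}\rangle\le\Psi(z_t)-\Psi(z_{t-1})+w^2\sqrt{2\ln m}/\sigma.$$
Sum over $t$, and use $\Psi(z_n)\le\min_iz_n(i)$ and $\Psi(0)\ge-\sigma\sqrt{2\ln m}$. This proves the regret bound. The message bound follows directly from Proposition 1.

To count changes of $I_t$, pass from $Y_{t-1}$ to $Y_t$ by updating one pair (counter $i$, site $j$) at a time. This update changes the minimizer only if the contribution of the other sites to counter $i$ lies in an interval of length $W_j|\Delta M_j|$. The interval is determined by the updated quantizer and the other counters.

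That contribution is independent of the interval. It is Gaussian with variance $\sigma^2(k-1)/k\ge\sigma^2/2$, so its density is at most $1/\sigma$. The update therefore changes the minimizer with probability at most $|\Delta z_j(i)|/\sigma$. Sum over $i,j,t$. ∎

### B.3 Proof of Proposition 3

By convexity of $g$ and (F1), the function $Q(y)=p(g\le y)$ is log-concave. For $s>0$ and $a'\in(a-s,a)$, log-concavity at the points $a-s<a'<b$ gives
$$Q(a-s)\le Q(a')\Big(\frac{Q(a')}{Q(b)}\Big)^{(a'-a+s)/(b-a')}\le\frac16\Big(\frac5{12}\Big)^{(a'-a+s)/(b-a')}.$$
Let $a'\uparrow a$. If $\gamma=0$, then $g\ge a$ almost surely and the claim holds. Otherwise, since $\ln(12/5)>7/8$, we obtain $Q(a-s)\le\frac16e^{-7s/(8\gamma)}$. Therefore
$$\mathbb E(e^{a-g}-1)_+\le\int_0^\infty e^sQ(a-s)\,ds\le\frac{\gamma}{6(7/8-\gamma)}\le\frac{4\gamma}{15}.$$
On the other side,
$$\mathbb E(1-e^{a-g})_+\ge\tfrac25(1-e^{-\gamma})\ge\tfrac25\cdot\tfrac78\gamma=\tfrac{7\gamma}{20}.$$
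Subtracting gives $\mathbb Ee^{a-g}\le1-\gamma/12$. Take logarithms. ∎

### B.4 Proof of Proposition 4

Write $U=U_\tau$ and $H_0=(T+\lambda)/u$, so that $|U|\le H_0$. The body $K$ is public. By John's theorem, a public affine change of coordinates places it between concentric balls of radii $1$ and $d$. Draw a shared $\xi\sim\mathcal U(0,1)$, and define the log-concave function
$$h(x,y)=e^{-y}\,\mathbf 1\{x\in K,\ U(x)+\xi\le y\le H_0+L+3\}.$$
Its $x$-marginal is proportional to $e^{-U(x)}(1-\theta(x))$ with $0\le\theta\le e^{-L}$. This marginal is within $O(e^{-L})$ of $p_\tau$.

The support of $h$ contains $K\times[H_0+1,H_0+3]$. So (F4) applies with $\delta=e^{-L}$ and with parameters that do not depend on $\xi$ and are polynomial in $dkT$. Let $q=\mathrm{poly}(d,L)$ bound the number of evaluations.

All parties run this algorithm with shared coins. An evaluation requires only the answer to the test $U(x)+\xi\le y$. For each test, the sites report their shares of $F_\tau(x)$ precisely enough to determine $U(x)$ within $2^{-q}e^{-L}$. This takes $O(q+L)$ bits per site. The server then broadcasts the answer. Every party can compute the next query and the final output, so no point is ever transmitted.

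It remains to check that the precision is sufficient. For fixed coins, the possible tests form a binary tree with fewer than $2^q$ nodes, and this tree does not depend on $\xi$. All answers are correct unless $\xi$ is within $2^{-q}e^{-L}$ of one of the corresponding numbers $y-U(x)$. This has probability at most $2e^{-L}$. An output outside $K$ is replaced by $0$. The total cost is $O(kq(q+L))$ bits.

With unrestricted messages, each site sends its share of $F_\tau$, and the server broadcasts an exact sample. ∎

### B.5 Proof of Theorem 1

Take $C_0\ge768$. Then $\lambda\ge\lambda_0\ge192L\sqrt T\ge192L\sqrt d$, and hence
$$w\le u/64.\tag{2}$$
Also $\ln m\le L$. There are $O(L)$ epochs and $O(dL^2)$ stages.

**The good event.** Condition on the history before a stage. Its starting time, the measure $p_\tau$ and all functions $g_t$ are then fixed. Call the pool *regular* if the following hold for all $t$ with $\tau\le t\le T$:

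1. $|f_{t,j}(X_i)-f_{t,j}(X_1)|\le wG_{t,j}$ for all $i,j$.
2. The empirical distribution function of $g_t(X_1),\dots,g_t(X_m)$ is uniformly within $1/24$ of that of $g_t$ under $p_\tau$.

For property 1, apply (F2) with $\mu=\lambda/u=dL$ and $r=\sqrt{2/d}$. For property 2, apply (F3). Each individual failure probability is at most $2e^{-L}$. Including the error in Proposition 4, a pool is irregular with probability $O(mkTe^{-L})$.

Next, condition on the history before a window. By Proposition 1, each monitoring error in that window exceeds $\sigma\sqrt{2L}=u/256$ with probability at most $2e^{-L}$.

Let $\mathcal E$ be the event that all pools are regular and all estimates satisfy $|\hat z_t(i)-z_t(i)|\le u/128$. There are at most $T$ stages and at most $T$ windows, so
$$\mathbb P(\mathcal E^c)=O(mkT^2e^{-L}).$$
Regret never exceeds $2T$, so $\mathcal E^c$ contributes $O(1)$.

Now fix all randomness except that of the playing trackers, and suppose $\mathcal E$ holds. All pools and stage boundaries are then fixed, so Proposition 2 applies within each stage.

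**One stage.** Let $a_t$ and $b_t$ be the $(m/8)$-th and $(m/2)$-th smallest of the values $g_t(X_i)$. Put $\gamma_t=b_t-a_t$. Then $\gamma_\tau=0$ and $|\hat\gamma_t-\gamma_t|\le1/64$. By property 1 and (2), one round changes $\gamma_t$ by at most $1/32$.

At the last round $t$ of the stage, the stopping rule therefore gives
$$\gamma_t\le\tfrac18+\tfrac1{64}+\tfrac1{32}\le\tfrac14.$$
If the stage is complete, then also $\gamma_t\ge3/32$.

Property 2 gives $p_\tau(g_t<a_t)\le1/8+1/24=1/6$. It also gives mass at least $1/2-1/24>2/5$ to each of $\{g_t\le b_t\}$ and $\{g_t\ge b_t\}$. Proposition 3 and (1) yield
$$u\min_ig_t(X_i)\le ua_t\le\Phi_t-\Phi_\tau-u\gamma_t/12.$$
Apply Proposition 2 and add back the loss of $X_1$. We have $\sigma\sqrt{2L}=u/256$ and $w^2\sqrt{2L}/\sigma=4608L^2/\lambda$. The expected loss in the stage is thus at most
$$\Phi_t-\Phi_\tau+\frac u{256}-\frac u{128}\,\mathbf 1\{\text{complete}\}+\frac{4608L^2}{\lambda_0}(t-\tau).\tag{3}$$

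**One epoch.** At the start of an epoch, $\Phi\ge0$. For the end, we use the standard volume argument for continuous exponential weights (Hazan, Agarwal and Kale, 2007). Fix $x\in K$. The set $(1-1/T)x+K/T$ has relative volume $T^{-d}$ in $K$, and $F_t\le F_t(x)+2$ on it. Therefore
$$\Phi_t\le F_t(x)+2+\lambda/2+ud\ln T\le F_t(x)+\lambda.$$
Sum (3) over the stages, and set aside its last term. At most one stage is incomplete. An epoch with $N$ complete stages therefore has regret against $x$ at most $2\lambda-Nu/256$. This is always at most $2\lambda$. For $N=1536\,dL$ it equals $-4\lambda$. A silent final epoch also has regret at most $T\le2\lambda$.

**Total regret.** Every epoch before the last contributes at most $-4$ times its parameter. The last contributes at most twice its own parameter. Since the parameters double, the sum is at most $2\lambda_0$. Restoring the remaining terms, the regret is at most
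$$2\lambda_0+\frac{4608L^2T}{\lambda_0}+O(1)=\frac{\varepsilon T}2+\frac{18432L^2}\varepsilon+O(1).$$
This is at most $\varepsilon T$ when $C_0$ is large enough.

**Communication.** In every epoch,
$$w/\sigma=O\big(\sqrt d\,L^{3/2}/(\varepsilon T)\big).\tag{4}$$
First consider stages with regular pools. By Proposition 2 and (4), the playing trackers send $\tilde O(\sqrt{dk}/\varepsilon)$ unit messages in total. Each has $O(L)$ bits.

The reports at the start of a window cost $\tilde O(k)$ bits. The window may end at a time that depends on its own trackers. We therefore charge it for running all $P$ rounds, with zero losses after time $T$. Given the past, the expected number of unit messages is at most
$$mP\sqrt k\,w/\sigma\le m(k+\sqrt k\,w/\sigma)=\tilde O(k),$$
where we used (2). A stage of length $n$ has at most $n/P+1$ windows, and $k/P\le\sqrt k\,w/\sigma$. By (4), monitoring costs $\tilde O(\sqrt{dk}/\varepsilon+dk)$ bits in total.

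For an irregular pool, the tracker bounds hold with $2$ in place of $w$, which increases them by a factor of at most $\sqrt d$. Such a pool occurs with probability $O(mkT^2e^{-L})$, so its contribution to the expected cost is $\tilde O(1)$.

Finally, there are $O(dL^2)$ stages. Each needs one announcement and $m$ runs of Proposition 4. These cost $k\,\mathrm{poly}(d,L)$ bits in total, or $\tilde O(dk)$ unrestricted messages. ∎

### B.6 Proof of Theorem 2

Let $A=(32\varepsilon)^{-2}\ge4$. Let $k'$ be the largest even integer not exceeding $\min\{k,A\}$, and let $d'=\min\{d,\lfloor A/k'\rfloor\}$. Then $\frac12\min\{dk,A\}\le d'k'\le A$. We use only $k'$ sites and $d'$ coordinates, and drop the primes. It suffices to prove a bound of $\Omega(\sqrt{dk}/\varepsilon)$. Set
$$N=\Big\lfloor\frac1{32\varepsilon\sqrt{dk}}\Big\rfloor,\qquad n=\Big\lfloor\frac T{dN}\Big\rfloor,\qquad r=\frac1{\sqrt d},\qquad h=\Big\lceil\frac{\sqrt k}2\Big\rceil,\qquad\delta=\frac{2h}k.$$
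Then $N\ge1$ and $dN\le\varepsilon^{-2}\le T$, so $n\ge1$. Also $1/\sqrt k\le\delta\le1$.

**The input.** The coordinates are treated one after another. Each receives $N$ phases of $n$ rounds. Leftover rounds have zero loss.

In each phase, site $j$ is given a sign $\xi_j$. In a *balanced* phase, the signs are a uniformly random arrangement with $k/2$ plus signs. In a phase with *bias* $s\in\{\pm1\}$, they are a uniformly random arrangement with $k/2+sh$ plus signs.

Independently for each coordinate, all its phases are balanced with probability $1/2$. Otherwise one uniformly chosen phase has a uniformly chosen bias, and the others are balanced.

In each round of coordinate $i$, an independent uniformly chosen site $j$ sees the $1$-Lipschitz convex loss
$$x\mapsto\tfrac12\big(\xi_j\,x(i)+(|x(i)|-r)_+\big).$$
Let $\bar x_t$ be $x_t(i)$ clipped to $[-r,r]$, and let $\beta\in\{0,\pm\delta\}$ be the mean sign. The active site is independent of $x_t$ and of the signs. So the server's expected loss in the round is at least $\mathbb E[\beta\bar x_t]/2$.

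The comparator has $x^*(i)=-sr$ if coordinate $i$ has a phase with bias $s$, and $x^*(i)=0$ otherwise. It lies in the unit ball. Balanced phases contribute nonnegative expected regret against it.

**Messages simulate queries.** Fix a coordinate $i$ and a phase $\varphi$. Condition on all coins, all active sites and all earlier signs. These have the same law whether coordinate $i$ is entirely balanced or has its bias in phase $\varphi$.

Simulate the phase step by step. Query a site's sign the first time that its action depends on that sign. At such a query, at least one of the two values makes the site send a message. Let $Q$ be the number of queries, and put $q=\lceil k/64\rceil$.

In a balanced phase, each of the first $q$ queries has each outcome with conditional probability at least $1/4$. If $\kappa$ is the expected number of messages in the balanced phase, then $\kappa\ge\frac14\mathbb E\min\{Q,q\}$. Hence
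$$\mathbb P_0(Q\ge q)\le256\kappa/k.$$

By exchangeability, the answers to queries are draws without replacement. We compare the first $q-1$ draws in the balanced and biased cases. There is nothing to compare unless $k>64$, and then $h\le\frac58\sqrt k$.

Given earlier draws, the balanced probability of a plus sign lies in $[31/63,32/63]$. The biased probability differs from it by at most $64h/(63k)$. Bounding relative entropy by $\chi^2$ gives at most $2/k$ per draw, and at most $1/32$ in total. By Pinsker's inequality, the two sequences of draws can be coupled to agree with probability at least $7/8$.

If the draws agree and the balanced run has $Q<q$, the two transcripts agree. So for either bias, the total variation distance from the balanced transcript is at most $1/8+256\kappa/k$. Now average over the conditioning. Let $\kappa_{i\varphi}$ be the expected number of messages in the phase given that coordinate $i$ is entirely balanced. In every round of the phase,
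$$|\mathbb E_+\bar x_t-\mathbb E_-\bar x_t|\le4r\big(1/8+256\kappa_{i\varphi}/k\big).$$

**Regret.** Given that phase $\varphi$ is the biased one, its expected regret per round is at least
$$\frac{\delta r}2+\frac\delta4(\mathbb E_+\bar x_t-\mathbb E_-\bar x_t)\ge\frac{\delta r}2\Big(\frac34-\frac{512\kappa_{i\varphi}}k\Big).$$
Each phase is biased with probability $1/(2N)$. The total expected number of messages $C$ satisfies $C\ge\frac12\sum_{i,\varphi}\kappa_{i\varphi}$. The expected regret is therefore at least
$$\frac{n\delta rd}4\Big(\frac34-\frac{1024\,C}{dNk}\Big).$$
If $C\le dNk/4096$, this is at least
$$\frac{n\delta rd}8\ge\frac T{16N\sqrt{dk}}\ge2\varepsilon T,$$
which is a contradiction. Hence $C>dNk/4096\ge2^{-18}\sqrt{dk}/\varepsilon$. ∎

### B.7 Proof of Theorem 3

**Upper bound.** Suppose $d\le1/\varepsilon^2$. Run the pool mechanism, and broadcast $I_t$ at the start of each stage and whenever it changes. All sites then play the server's point. By Proposition 2 and (4), there are $\tilde O(\sqrt d/\varepsilon)$ changes in expectation. Irregular pools are negligible, as before.

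The total cost is $\tilde O(k\sqrt d/\varepsilon+kd^c)$ bits. With unrestricted messages it is $\tilde O(k\sqrt d/\varepsilon+kd)=\tilde O(k\sqrt d/\varepsilon)$ messages.

If $d>1/\varepsilon^2$, run Example 1 and broadcast every update. This takes $O(k/\varepsilon^2)$ messages.

**Lower bound.** We adapt the random-block argument used for switching budgets (see Altschuler and Talwar, 2018). Keep $A=(32\varepsilon)^{-2}$, and replace $d$ by $\min\{d,\lfloor A\rfloor\}$. Set $N=\lfloor A/d\rfloor$, $n=\lfloor T/(dN)\rfloor$ and $r=1/\sqrt d$.

Give each coordinate $i$ a total of $N$ blocks of $n$ rounds. Each block has an independent uniform sign $\xi$. Throughout the block, each of the first $\lceil k/2\rceil$ sites sees
$$x\mapsto\frac1{2k}\big(\xi\,x(i)+(|x(i)|-r)_+\big).$$
The other sites see zero, and so do all sites in leftover rounds. Put $\alpha=\lceil k/2\rceil/(2k)\ge1/4$. By Khintchine's inequality, the best point of $[-r,r]^d$ has expected loss at most $-\alpha nrd\sqrt{N/2}$.

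Fix a site that sees only zeros, and let $C'$ be the expected number of messages on its link. Consider one block, and condition on all coins and earlier signs.

If neither value of $\xi$ leads to a message on this link during the block, the site's plays do not depend on $\xi$. Its expected loss in the block is then nonnegative. Otherwise its loss is at least $-\alpha nr$, and a message is sent with probability at least $1/2$.

The site's total expected loss is thus at least $-2\alpha nrC'$. If $C'\le d\sqrt N/10$, its regret is at least
$$\alpha nr\big(d\sqrt{N/2}-2C'\big)\ge\frac\alpha2\,n\sqrt{dN}\ge\frac T{16\sqrt{dN}}\ge2\varepsilon T,$$
which is a contradiction. Hence $C'>d\sqrt N/10$. In terms of the original dimension, this is $\Omega(\min\{1/\varepsilon^2,\sqrt d/\varepsilon\})$. The same input distribution serves all $\lfloor k/2\rfloor$ such sites, and their links are distinct. Summing over them proves the bound. ∎
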